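\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algorithmic}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\real}{\mathbb{R}}
\newcommand{\rat}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ma}{\boldsymbol{A}}
\newcommand{\mc}{\boldsymbol{C}}
\newcommand{\md}{\boldsymbol{D}}
\newcommand{\me}{\boldsymbol{E}}
\newcommand{\mh}{\boldsymbol{H}}
\newcommand{\mi}{\boldsymbol{I}}
\newcommand{\mj}{\boldsymbol{J}}
\newcommand{\mm}{\boldsymbol{M}}
\newcommand{\mx}{\boldsymbol{X}}
\newcommand{\my}{\boldsymbol{Y}}
\newcommand{\mz}{\boldsymbol{Z}}
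\newcommand{\ve}{\boldsymbol{e}}
\newcommand{\vg}{\boldsymbol{g}}
\newcommand{\vm}{\boldsymbol{m}}
\newcommand{\vs}{\boldsymbol{s}}
\newcommand{\vt}{\boldsymbol{t}}
\newcommand{\vu}{\boldsymbol{u}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\vx}{\boldsymbol{x}}
\newcommand{\vy}{\boldsymbol{y}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\ct}{\mathcal{T}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\refv}{ref}
\DeclareMathOperator{\re}{Re}

\title{Unconstrained log-volume maximization\\ beyond the submodular barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We seek columns of maximal volume in an $m\times n$ matrix $\mx$, with no
constraint on their number. The log-volume is submodular but in general not
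monotone. For non-negative submodular functions, a relative error of
50 percent is the best that can be guaranteed with subexponentially many
function values. We show that the log-volume is not subject to this barrier.
If $\mx$ is rational, has full column rank and has volume at least one, then a
randomized polynomial-time algorithm selects, with high probability, columns
whose log-volume has a relative error of at most 44 percent. The same holds for
principal submatrices of a non-symmetric matrix whose symmetric part is
positive definite with determinant at least one, although the log-volume is
then not even submodular. For matrices $\mx$ of any rank, the error is at most
44 percent of the distance between the optimum and an explicit function of the
singular values. The constant 44 relies on a published, computer-assisted
rounding lemma; without that lemma we obtain 48. For positive definite matrices
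without any normalization, it is NP-hard to attain any fixed positive fraction
of the maximal log-volume.
\end{abstract}

\section{Introduction}\label{s_intro}
Selecting columns of large volume is a basic step in rank-revealing
factorizations. When the number of columns is left free, it amounts to finding
the most likely set of a determinantal point process, which is known as
unconstrained maximum a posteriori (MAP) inference \cite{GKT12,KT12,Ohsaka22}.

Ipsen and Saibaba \cite{IS26} analyze column subset selection through the
submodularity of the log-volume. Their relative error bounds need a
non-decreasing function. They obtain one by scaling the matrix until all
singular values are at least one, and they treat rank-deficient matrices by a
random perturbation. They leave the non-monotone log-volume for future work,
and point to algorithms for general non-monotone submodular functions.

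In the absence of constraints, the limit of that approach is known exactly. The
double greedy algorithm has a relative error of at most 50 percent
\cite{BFNS15}, and any better constant requires exponentially many function
values \cite{FMV11}. For log-determinants, too, 50 percent has been the best
known bound \cite[Section 1]{Ohsaka22}. This raises the question of whether
submodularity is all that an algorithm can exploit.

We show that it is not. The hard functions in \cite{FMV11} hide their
maximizer: near the center of the cube $[-1,1]^n$, whose vertices represent the
subsets, they reveal almost nothing about it. A determinant cannot do this.
After a Cayley transform, each principal minor is a constant times
$\prod_j(1+\mu_j)$, where the $\mu_j$ are the eigenvalues of a matrix whose
singular values do not depend on the subset. The sum of the $\mu_j$ is linear
in the subset, the sum of their squares is quadratic, and the remainder is
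controlled by the singular values. Thus the first two derivatives at the center
of the cube bound the log-volume at \emph{every} vertex. We maximize the
resulting quadratic function approximately with a semidefinite program, move
part of the way towards its solution, and round to a subset without loss.

Our results do not cover a prescribed number of columns, and we do not claim
that the constants are optimal.

\subsection{Contributions}
Input matrices are rational. The algorithm is randomized, runs in polynomial
time, and satisfies the bounds below with high probability.
\begin{enumerate}
\item For matrices with a positive semi-definite symmetric part, we derive a
quadratic upper bound on the log-volume of all principal submatrices, and a
quadratic lower bound on its continuous extension in the interior of the cube
(Theorem~\ref{t_quad}).

\item For the same matrices, we select a principal submatrix whose log-volume
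has an error of at most 44 percent of the distance between the optimum and an
explicit reference value (Theorem~\ref{t_main}). This is the main result.

\item If the symmetric part is positive definite with determinant at least
one, then the relative error is at most 44 percent (Corollary~\ref{c_main}).
For symmetric matrices this is, to our knowledge, the first bound below
50 percent. For non-symmetric matrices we know of no earlier constant bound
that is independent of the conditioning.

\item For matrices $\mx$ of full column rank with $\vol(\mx)\geq 1$, we select
columns with a relative error of at most 44 percent. The bound in terms of the
reference value holds for any rank, and no perturbation is required
(Corollary~\ref{c_css}).

\item For positive definite matrices without a normalization, attaining any
fixed positive fraction of the optimum is NP-hard. If all principal minors are
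at least one, then any fixed relative error below $1/17$ remains NP-hard
(Theorem~\ref{t_hard}).
\end{enumerate}
The constant 44 uses a rounding lemma of Raghavendra and Tan \cite{RT12}, whose
published proof is computer-assisted. An elementary substitute
(Lemma~\ref{l_elem}) gives the same results with 48 percent.

\subsection{Overview}
We first review the non-monotone problem and existing work
(Section~\ref{s_sub}). Then we derive the quadratic bounds
(Section~\ref{s_quad}), present and analyze the algorithm
(Section~\ref{s_alg}), and specialize it to column subset selection
(Section~\ref{s_css}). We end with lower bounds on the error
(Section~\ref{s_hard}) and open questions (Section~\ref{s_future}). Two
appendices contain a polynomial inequality and the elementary rounding lemma.

\subsection{Notation}
Logarithms are natural, and $\log 0=-\infty$. We write $\|\cdot\|$ for the
two-norm, $\|\cdot\|_F$ for the Frobenius norm, and $\ve_i$ for the columns of
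the identity matrix $\mi$. The Loewner inequality $\mh\succeq 0$ means that
$\mh$ is symmetric positive semi-definite.

Let $\mm\in\real^{n\times n}$ have eigenvalues $\mu_1,\ldots,\mu_n$ and
singular values $\sigma_1(\mm)\geq\cdots\geq\sigma_n(\mm)$. Weyl's majorant
theorem \cite[Theorem 3.3.13]{HJ91} states that
\begin{equation}\label{e_weyl}
\sum_{j=1}^n|\mu_j|^p\leq\sum_{j=1}^n\sigma_j(\mm)^p,\qquad p>0.
\end{equation}

\begin{definition}\label{d_vol}
Let $\cs\subset\{1,\ldots,n\}$. For $\mx\in\real^{m\times n}$, the submatrix
$\mx_{\cs}$ consists of the columns in $\cs$, and
\[
\vol(\mx_{\cs})\equiv\sqrt{\det(\mx_{\cs}^T\mx_{\cs})}.
\]
For $\ma\in\real^{n\times n}$, the principal submatrix $\ma[\cs]$ consists of
the rows and columns in $\cs$, and $\vol(\ma[\cs])=|\det(\ma[\cs])|$. The empty
matrix has determinant and volume one. Linearly dependent columns have volume
zero.
\end{definition}

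\section{Non-monotone log-volume}\label{s_sub}
We recall what submodularity alone can achieve (Section~\ref{s_barrier}), and
review existing work (Section~\ref{s_existing}).

\subsection{The submodular barrier}\label{s_barrier}
A real-valued function $f$ on the subsets of $\{1,\ldots,n\}$ is
\emph{submodular} if
$f(\cs)+f(\ct)\geq f(\cs\cup\ct)+f(\cs\cap\ct)$ for all $\cs$ and $\ct$. The
unconstrained problem is to find a set $\cs^*$ that maximizes $f$. An
approximate solution $\cs$ has a \emph{relative error} of at most $\eta$ if
$f(\cs^*)-f(\cs)\leq\eta\,f(\cs^*)$.

\begin{theorem}[Analysis of the randomized algorithm in \cite{BFNS15}]\label{t_dg}
Let $f$ be submodular with $f(\emptyset)=0$. The output $\cs$ of the randomized
double greedy algorithm satisfies
\[
f(\cs^*)-\E[f(\cs)]\leq
\tfrac12\left(f(\cs^*)-\tfrac12 f(\{1,\ldots,n\})\right).
\]
\end{theorem}

\begin{theorem}[\cite{FMV11}]\label{t_fmv}
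Let $\eta<1/2$ be fixed. An algorithm that accesses $f$ only through its
values, and has an expected relative error of at most $\eta$ for all
non-negative submodular $f$, needs a number of values that is exponential
in~$n$.
\end{theorem}

If $\mx$ has full column rank, then $f(\cs)=\log\vol(\mx_{\cs})$ is submodular
\cite{IS26,KT12}. Hence Theorem~\ref{t_dg} gives an expected relative error of
at most 50 percent whenever $\vol(\mx)\geq 1$. This is the bound that we
improve, under the same assumption.

\begin{example}\label{ex_1}
Let
\[
\mx=\begin{bmatrix}2&2\\0&1/2\end{bmatrix},\qquad
\ma=\begin{bmatrix}1&1\\-1&1\end{bmatrix}.
\]
Then $\vol(\mx)=1$ and $\vol(\mx_{\{1\}})=2$, so the assumption
$\vol(\mx)\geq1$ does not make the log-volume monotone. The symmetric part of
$\ma$ is the identity, its diagonal elements are one, and $\det(\ma)=2$. Hence
$\log\vol(\ma[\cs])$ is not submodular.
\end{example}

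\subsection{Existing work}\label{s_existing}
Gillenwater, Kulesza and Taskar \cite{GKT12} introduce the softmax extension of
the log-determinant and observe that it can be rounded without loss in the
unconstrained case. They attain the fraction $1/4$ of the optimum when the
log-determinant is non-negative. We use their extension and their rounding. The
fraction $1/2$ is attained by double greedy \cite{BFNS15}, by a deterministic
version \cite{BF18}, and by a continuous version that applies to the softmax
extension \cite{NRW20}.

Ohsaka \cite{Ohsaka22} shows that fractions above $4/5$ are NP-hard for
positive semi-definite matrices, and that the determinant itself is hard to
approximate within a factor exponential in $n$. Nikolov's algorithm
\cite{Nikolov15} has an absolute error of order $n$ in the log-determinant. An
absolute bound of this size says nothing about the relative error when the
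optimum is small compared to~$n$.

Non-symmetric matrices with a positive semi-definite symmetric part define
determinantal point processes with both positive and negative correlations
\cite{GBDK19}. For a prescribed size $k$, there are greedy bounds that depend
on the singular values of submatrices \cite{GHDGB21}, and local search
approximates the determinant within a factor $k^{O(k)}$ \cite{AV22}.

Several of our tools are known. The semidefinite relaxation is that of Goemans
and Williamson \cite{GW95} with triangle inequalities, and the rounding that
preserves means is from \cite{RT12}. Truncating the logarithm of a partition
function inside a zero-free region is the idea behind Barvinok's interpolation
method \cite{Barvinok16}. For symmetric matrices and $a=0$, our upper bound
(\ref{e_upper}) is a linearization of Anstreicher's linx bound
\cite{Anstreicher20}. What is new here is that the second-order term can be
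retained at the vertices of the cube, with a remainder small enough to pass
the barrier.

\section{Quadratic bounds for the log-volume}\label{s_quad}
We express principal minors through a Cayley transform
(Section~\ref{s_cayley}), prove two scalar inequalities
(Section~\ref{s_scalar}), and sum them over eigenvalues
(Section~\ref{s_matrix}).

\subsection{The Cayley transform}\label{s_cayley}
The reference value below takes the place of the term
$\tfrac12f(\{1,\ldots,n\})$ in Theorem~\ref{t_dg}. Unlike that term, it is
finite for singular matrices.

\begin{definition}\label{d_ref}
Let $\ma\in\real^{n\times n}$ have the symmetric part
$\mh\equiv(\ma+\ma^T)/2\succeq0$. Its \emph{Cayley transform} is
$\mc\equiv(\ma-\mi)(\ma+\mi)^{-1}$, with elements $c_{ij}$. Its
\emph{reference value} is
\[
\refv(\ma)\equiv\log\det\Big(\frac{\ma+\mi}{2}\Big)
-\sum_{j=1}^n B(\sigma_j(\mc)),\qquad
B(r)\equiv\frac{r^2}{2}+\frac{r^4}{4}+\frac{r^6}{6}+\frac{r^8}{8}.
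\]
For $\vy\in[-1,1]^n$ and $\my\equiv\diag(\vy)$, let
\begin{equation}\label{e_phi}
\varphi(\vy)\equiv\log\det(\mi+\my\mc)+\sum_{j=1}^nB(\sigma_j(\mc)).
\end{equation}
The \emph{sign vector} $\vs$ of a set $\cs$ has $s_i=1$ for $i\in\cs$, and
$s_i=-1$ otherwise.
\end{definition}

Up to a constant and an affine change of variables, $\varphi$ is the softmax
extension from \cite{GKT12}. Lemma~\ref{l_cayley} below shows that all
quantities in Definition~\ref{d_ref} are well defined.

\begin{lemma}\label{l_cayley}
Let $\ma\in\real^{n\times n}$ have the symmetric part $\mh\succeq0$.
\begin{enumerate}
\item All principal minors of $\ma$ are non-negative, $\det(\ma+\mi)>0$, and
$\|\mc\|\leq1$.
\item The function $\det(\mi+\my\mc)$ is affine in each $y_i$, and non-negative
on $[-1,1]^n$. If $\vs$ is the sign vector of $\cs$, then
\begin{equation}\label{e_vertex}
\varphi(\vs)=\log\vol(\ma[\cs])-\refv(\ma).
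\end{equation}
\item If $\mh$ is positive definite, then
$\refv(\ma)\geq\tfrac12\log\det(\mh)$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. From $\vx^T\ma[\cs]\vx\geq0$ follows that the real eigenvalues of $\ma[\cs]$
are non-negative. The others occur in conjugate pairs, hence
$\det(\ma[\cs])\geq0$. The same argument gives $\det(\ma+\mi)>0$. Furthermore,
\begin{equation}\label{e_contr}
\mi-\mc^T\mc=4\,(\ma+\mi)^{-T}\mh\,(\ma+\mi)^{-1}\succeq0.
\end{equation}

2. Only row $i$ of $\mi+\my\mc$ depends on $y_i$, and it does so affinely. We
have
\[
(\mi+\my\mc)\,\frac{\ma+\mi}{2}=\frac{\mi-\my}{2}+\frac{\mi+\my}{2}\,\ma.
\]
For $\vy=\vs$, the right side has the rows of $\ma$ in the positions $\cs$, and
the rows of $\mi$ elsewhere. Its determinant is $\det(\ma[\cs])$, which
proves~(\ref{e_vertex}). A function that is affine in each variable and
non-negative at the vertices is non-negative on the cube.

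3. Now $\|\mc\|<1$. Taking determinants in (\ref{e_contr}) gives
\[
\tfrac12\log\det(\mh)=\log\det\Big(\frac{\ma+\mi}{2}\Big)
+\tfrac12\sum_{j=1}^n\log\left(1-\sigma_j(\mc)^2\right).
\]
At last use $B(r)\leq-\tfrac12\log(1-r^2)$, which holds because $B$ is a
truncation of a power series with non-negative coefficients.
\end{proof}

\subsection{Two scalar inequalities}\label{s_scalar}
For $0\leq a\leq1/2$, define the remainders
\begin{equation}\label{e_rem}
U_a(r)\equiv\frac{1-a}{2}\,r^2+\frac{a}{4(1-a)}\,r^4,\qquad
L(r)\equiv\sum_{p=3}^{\infty}\frac{r^p}{p}.
\end{equation}
The first inequality below keeps the fraction $a$ of the second-order term of
the logarithm, and holds on the closed unit disk.

\begin{lemma}\label{l_scalar}
Let $\mu\in\mathbb{C}$ and $0\leq a\leq 1/2$. Then
\begin{align}
\log|1+\mu|&\leq\re(\mu)-\tfrac a2\re(\mu^2)+U_a(|\mu|),&&|\mu|\leq1,
\label{e_su}\\
\log|1+\mu|&\geq\re(\mu)-\tfrac12\re(\mu^2)-L(|\mu|),&&|\mu|<1.
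\label{e_sl}
\end{align}
\end{lemma}

\begin{proof}
Inequality (\ref{e_sl}) follows from the power series of $\log(1+\mu)$.

Inequality (\ref{e_su}) is trivial for $\mu=-1$. Otherwise abbreviate
$x\equiv\re(\mu)$, $z\equiv|\mu|^2$ and $v\equiv2x+z>-1$. Then
$|1+\mu|^2=1+v$ and $\re(\mu^2)=2x^2-z$, so that (\ref{e_su}) is equivalent to
\[
F\equiv a x^2-\tfrac12\left(v-\log(1+v)\right)\leq\frac{a\,z^2}{4(1-a)}.
\]
We distinguish three cases.

If $v\leq0$, then $v-\log(1+v)\geq v^2/2$. With $x=(v-z)/2$ this gives
\[
F\leq\frac{a(v-z)^2-v^2}{4}
=\frac{a\,z^2}{4(1-a)}-\frac{1-a}{4}\Big(v+\frac{az}{1-a}\Big)^2.
\]

If $v>0$ and $x\leq0$, then $|x|\leq z/2$. Hence $F\leq ax^2\leq az^2/4$.

If $x>0$, then $v\geq2x+x^2$. Since $v-\log(1+v)$ increases for $v>0$,
\[
v-\log(1+v)\geq2x+x^2-2\log(1+x)\geq x^2.
\]
Hence $F\leq(a-\tfrac12)x^2\leq0$.
\end{proof}

\subsection{Bounds on the cube}\label{s_matrix}
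In both bounds below, the last sum does not depend on the point in the cube.

\begin{theorem}\label{t_quad}
Let $\ma\in\real^{n\times n}$ have $\ma+\ma^T\succeq0$. Let $\mc$ be its Cayley
transform, and abbreviate $w_{ij}\equiv c_{ij}c_{ji}$ and
$\sigma_j\equiv\sigma_j(\mc)$.

If $0\leq a\leq1/2$, then every $\vs\in\{-1,1\}^n$ satisfies
\begin{equation}\label{e_upper}
\varphi(\vs)\leq\sum_{i=1}^nc_{ii}s_i-\frac a2\sum_{i,j=1}^nw_{ij}s_is_j
+\sum_{j=1}^n\left(B(\sigma_j)+U_a(\sigma_j)\right).
\end{equation}
If $0<\theta<1$, then every $\vy\in[-\theta,\theta]^n$ satisfies
\begin{equation}\label{e_lower}
\varphi(\vy)\geq\sum_{i=1}^nc_{ii}y_i-\frac12\sum_{i,j=1}^nw_{ij}y_iy_j
+\sum_{j=1}^n\left(B(\sigma_j)-L(\theta\sigma_j)\right).
\end{equation}
\end{theorem}

\begin{proof}
Let $\vy\in[-\theta,\theta]^n$ with $0<\theta\leq1$, and let
$\mu_1,\ldots,\mu_n$ be the eigenvalues of $\my\mc$. Lemma~\ref{l_cayley}
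implies $|\mu_j|\leq\theta$ and
$\log\det(\mi+\my\mc)=\sum_j\log|1+\mu_j|$. The first two power sums are
\[
\sum_j\mu_j=\trace(\my\mc)=\sum_ic_{ii}y_i,\qquad
\sum_j\mu_j^2=\trace\left((\my\mc)^2\right)=\sum_{i,j}w_{ij}y_iy_j.
\]
From $\sigma_j(\my\mc)\leq\theta\sigma_j$ and (\ref{e_weyl}) follows
$\sum_j|\mu_j|^p\leq\sum_j(\theta\sigma_j)^p$ for all $p>0$. The remainders in
(\ref{e_rem}) have non-negative coefficients. Hence
$\sum_jU_a(|\mu_j|)\leq\sum_jU_a(\sigma_j)$, and
$\sum_jL(|\mu_j|)\leq\sum_jL(\theta\sigma_j)$ if $\theta<1$.

Now sum (\ref{e_su}) over the eigenvalues for $\vy=\vs$, and sum (\ref{e_sl})
over the eigenvalues for $\theta<1$.
\end{proof}

\section{An algorithm for submatrix selection}\label{s_alg}
We relax the upper bound (\ref{e_upper}) to a semidefinite program and round
its solution (Section~\ref{s_sdp}). Then we present Algorithm~\ref{alg_main}
and bound its error (Section~\ref{s_error}). We retain the abbreviations
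$w_{ij}$ and $\sigma_j$ from Theorem~\ref{t_quad}.

\subsection{Relaxation and rounding}\label{s_sdp}
A vector $\vm\in\real^n$ and a symmetric matrix
$\mz=(z_{ij})\in\real^{n\times n}$ form a \emph{feasible pair} if
\begin{equation}\label{e_feas}
\begin{bmatrix}1&\vm^T\\ \vm&\mz\end{bmatrix}\succeq0,\qquad z_{ii}=1,\qquad
|m_i+\kappa m_j|\leq1+\kappa z_{ij}
\end{equation}
for all $i\neq j$ and $\kappa=\pm1$. The semidefinite program maximizes
\begin{equation}\label{e_obj}
Q_a(\vm,\mz)\equiv\sum_{i=1}^nc_{ii}m_i-\frac a2\sum_{i,j=1}^nw_{ij}z_{ij}
\end{equation}
over all feasible pairs. Denote the maximum by $Q_a^*$. For every sign vector
$\vs$, the pair $(\vs,\vs\vs^T)$ is feasible. Thus (\ref{e_upper}) implies, for
$0\leq a\leq 1/2$,
\begin{equation}\label{e_relax}
\varphi^*\equiv\max_{\vs\in\{-1,1\}^n}\varphi(\vs)\leq
Q_a^*+\sum_{j=1}^n\left(B(\sigma_j)+U_a(\sigma_j)\right).
\end{equation}

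The linear term in (\ref{e_obj}) can be much larger than the quadratic one, and
its summands can cancel. We therefore use a rounding that preserves $\vm$
exactly.

\begin{definition}\label{d_round}
Let $0<\gamma\leq 1$. A \emph{$\gamma$-rounding} of a feasible pair $(\vm,\mz)$
is a random vector $\vt\in[-1,1]^n$ with
\[
\E[\vt]=\vm,\qquad
1-\kappa\,\E[t_it_j]\geq\gamma\,(1-\kappa z_{ij})
\quad\text{for all } i\neq j \text{ and } \kappa=\pm1.
\]
\end{definition}

To construct roundings, write the matrix in (\ref{e_feas}) as the Gram matrix
of unit vectors $\vv_0,\ldots,\vv_n\in\real^{n+1}$. Let
$\vu_i\equiv\vv_i-m_i\vv_0$, and let $\vg\in\real^{n+1}$ be a standard Gaussian
vector. If $\vu_i=0$, then $m_i=\pm1$ and we set $t_i\equiv m_i$.

\begin{lemma}[Section 5 in \cite{RT12}; see also \cite{ABG16,AS19}]\label{l_rt}
Let $(\vm,\mz)$ be a feasible pair, and let $\Phi$ be the standard Gaussian
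distribution function. Set $t_i\equiv1$ if
$\vu_i^T\vg\leq\|\vu_i\|\,\Phi^{-1}((1+m_i)/2)$, and $t_i\equiv-1$ otherwise.
Then $\E[\vt]=\vm$ and
\[
\Prob\{t_i\neq t_j\}\geq0.85\,\frac{1-z_{ij}}{2},\qquad i\neq j.
\]
\end{lemma}

The best constant in Lemma~\ref{l_rt} is approximately $0.858$. Replacing
$\vv_j$ by $-\vv_j$ preserves (\ref{e_feas}) and, with probability one, changes
the sign of $t_j$. Hence the bound holds for both signs $\kappa$, and
Lemma~\ref{l_rt} provides a $0.85$-rounding.

The next lemma is weaker, but does not require a computer.

\begin{lemma}\label{l_elem}
Let $(\vm,\mz)$ be a feasible pair. Then
$t_i\equiv m_i+(1-|m_i|)\sign(\vu_i^T\vg)$, $1\leq i\leq n$, is a
$\tfrac23$-rounding.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_b}.
\end{proof}

We evaluate $\varphi$ at the interior point $\theta\vt$. The choice
$a=\gamma\theta$ matches both the linear and the quadratic terms of the two
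bounds in Theorem~\ref{t_quad}. What remains is a function of a single singular
value,
\begin{equation}\label{e_h}
h(r)\equiv(1-\theta)B(r)-L(\theta r)-\theta\,U_{\gamma\theta}(r)
-\tfrac12(1-\gamma)\theta^2r^2.
\end{equation}

\begin{lemma}\label{l_poly}
If $(\gamma,\theta)=(0.85,\tfrac{9}{16})$ or $(\gamma,\theta)=(\tfrac23,0.53)$,
then $\gamma\theta\leq1/2$, and $h(r)\geq0$ for $0\leq r\leq1$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app_a}.
\end{proof}

\begin{lemma}\label{l_exp}
Let $\ma+\ma^T\succeq0$, let $(\gamma,\theta)$ be one of the pairs in
Lemma~\ref{l_poly}, and let $a\equiv\gamma\theta$. Let $(\vm,\mz)$ be a feasible
pair with $Q_a(\vm,\mz)\geq Q_a^*-\epsilon$, and let $\vt$ be a
$\gamma$-rounding of it. Then
\[
\E[\varphi(\theta\vt)]\geq\theta\,(\varphi^*-\epsilon).
\]
\end{lemma}

\begin{proof}
For $i\neq j$, apply Definition~\ref{d_round} with a sign $\kappa$ for which
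$w_{ij}=\kappa|w_{ij}|$,
\[
-w_{ij}\,\E[t_it_j]=|w_{ij}|\left(1-\kappa\,\E[t_it_j]\right)-|w_{ij}|
\geq-\gamma\,w_{ij}z_{ij}-(1-\gamma)|w_{ij}|.
\]
The same bound holds for $i=j$, because $w_{ii}\geq0$ and $t_i^2\leq1=z_{ii}$.
The Cauchy-Schwarz inequality gives
$\sum_{i,j}|w_{ij}|\leq\|\mc\|_F^2=\sum_j\sigma_j^2$.

Take expectations in (\ref{e_lower}) with $\vy=\theta\vt$, and insert these
bounds,
\begin{align*}
\E[\varphi(\theta\vt)]&\geq\theta\sum_ic_{ii}m_i
-\frac{\gamma\theta^2}{2}\sum_{i,j}w_{ij}z_{ij}
+\sum_j\Big(B(\sigma_j)-L(\theta\sigma_j)
-\frac{(1-\gamma)\theta^2}{2}\,\sigma_j^2\Big)\\
&=\theta\Big(Q_a(\vm,\mz)+\sum_j\left(B(\sigma_j)+U_a(\sigma_j)\right)\Big)
+\sum_jh(\sigma_j).
\end{align*}
The first term is at least $\theta(\varphi^*-\epsilon)$ by (\ref{e_relax}). The
second is non-negative by Lemma~\ref{l_poly}, since $0\leq\sigma_j\leq1$.
\end{proof}

\subsection{Error bounds}\label{s_error}

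\begin{algorithm}[!t]
\caption{Selection of a principal submatrix of any size}\label{alg_main}
\begin{algorithmic}[1]
\REQUIRE $\ma\in\rat^{n\times n}$ with $\ma+\ma^T\succeq0$, failure probability
$0<\delta<1$
\STATE $\gamma\equiv0.85$, $\theta\equiv9/16$, $a\equiv\gamma\theta$
\STATE $\mc\equiv(\ma-\mi)(\ma+\mi)^{-1}$. If $\mc=0$, return the empty set.
\STATE $\epsilon\equiv\big(\|\mc\|_F^2+\sum_i|c_{ii}|\big)/(2000(n+1))$
\STATE Find a feasible pair $(\vm,\mz)$ with $Q_a(\vm,\mz)\geq Q_a^*-\epsilon$
\FOR{$\ell=1:\lceil400\log(1/\delta)\rceil$}
\STATE Sample $\vt$ as in Lemma~\ref{l_rt}, and set $\vy=\theta\vt$
\FOR{$i=1:n$}
\STATE Replace $y_i$ by a value in $\{-1,1\}$ that maximizes $\det(\mi+\my\mc)$
\ENDFOR
\STATE $\cs_{\ell}\equiv\{i:\ y_i=1\}$
\ENDFOR
\RETURN a set $\cs=\cs_{\ell}$ with largest $\det(\ma[\cs_{\ell}])$
\end{algorithmic}
\end{algorithm}

Theorem~\ref{t_main} below bounds the error of Algorithm~\ref{alg_main} for all
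matrices with a positive semi-definite symmetric part, including singular ones.

\begin{theorem}\label{t_main}
Let $\ma\in\rat^{n\times n}$ have $\ma+\ma^T\succeq0$, and let $0<\delta<1$.
Let $\cs^*$ maximize $\vol(\ma[\ct])$ among all $\ct\subset\{1,\ldots,n\}$.

Algorithm~\ref{alg_main} runs in time polynomial in the bit size of $\ma$ and
in $\log(1/\delta)$. With probability at least $1-\delta$, its output $\cs$
satisfies
\begin{equation}\label{e_main}
0\leq\log\vol(\ma[\cs^*])-\log\vol(\ma[\cs])\leq
0.44\,\big(\log\vol(\ma[\cs^*])-\refv(\ma)\big).
\end{equation}
If the algorithm uses $(\gamma,\theta)=(\tfrac23,0.53)$ and Lemma~\ref{l_elem}
in place of Lemma~\ref{l_rt}, then the same holds with $0.48$ in place of
$0.44$.
\end{theorem}

\begin{proof}
If $\mc=0$, then $\ma=\mi$ and every set is optimal. Assume $\mc\neq0$. By
(\ref{e_vertex}), the bound (\ref{e_main}) is equivalent to
$\varphi(\vs)\geq0.56\,\varphi^*$, where $\vs$ is the sign vector of $\cs$.

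\paragraph{Step 1: The inner loop}
Since $\det(\mi+\my\mc)$ is affine in $y_i$, one of the choices $y_i=\pm1$ does
not decrease it. Hence the inner loop turns any $\vy\in[-1,1]^n$ into a sign
vector $\vs$ with $\varphi(\vs)\geq\varphi(\vy)$. In particular,
$\varphi\leq\varphi^*$ on the whole cube.

\paragraph{Step 2: The tolerance}
From (\ref{e_phi}) and Step~1 follows
\[
\varphi^*\geq\varphi(0)\geq\tfrac12\|\mc\|_F^2>0.
\]
For $\vy=\pm\ve_i$ we have $\det(\mi+\my\mc)=1\pm c_{ii}$. With $|c_{ii}|\leq1$
this gives $\varphi^*\geq\log(1+|c_{ii}|)\geq|c_{ii}|/2$. Therefore
$\epsilon\leq\varphi^*/1000$.

\paragraph{Step 3: A single trial}
Lemma~\ref{l_exp} and Step~2 imply
$\E[\varphi(\theta\vt)]\geq0.999\,\theta\varphi^*\geq0.5619\,\varphi^*$. The
random variable $\varphi^*-\varphi(\theta\vt)$ is non-negative by Step~1, so
Markov's inequality gives
\[
\Prob\{\varphi(\theta\vt)<0.56\,\varphi^*\}\leq\frac{0.4381}{0.44}<0.996.
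\]
For the second pair of parameters, $0.999\,\theta\geq0.529$ and
\[
\Prob\{\varphi(\theta\vt)<0.52\,\varphi^*\}\leq\frac{0.471}{0.48}<0.996.
\]

\paragraph{Step 4: Running time}
The matrix $\mc$, the tolerance $\epsilon$ and all determinants are rational
and have polynomial bit size. In the coordinates $m_i$ and $z_{ij}$, $i<j$, the
feasible set is convex, lies in the cube of radius one, and contains the
Euclidean ball of radius $1/2$ about the origin. Hence the ellipsoid method
finds a rational feasible pair of the required accuracy in polynomial time
\cite{GLS88}. Each $t_i$ takes one of two rational values, depending on a
comparison of a standard Gaussian variable with a threshold. Polynomially many
bits suffice to make all $n$ comparisons correctly with probability at least
$0.999$.

\paragraph{Step 5: Repetition}
By Steps 1, 3 and 4, each trial succeeds with probability at least $0.003$. The
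trials are independent, so they all fail with probability at most
$\exp(-1.2\log(1/\delta))\leq\delta$.
\end{proof}

Corollary~\ref{c_main} below replaces the reference value by a determinant.

\begin{corollary}\label{c_main}
Under the assumptions of Theorem~\ref{t_main}, let $\mh\equiv(\ma+\ma^T)/2$ be
positive definite. With probability at least $1-\delta$, the output $\cs$ of
Algorithm~\ref{alg_main} satisfies
\[
0\leq\log\vol(\ma[\cs^*])-\log\vol(\ma[\cs])\leq
0.44\,\big(\log\vol(\ma[\cs^*])-\tfrac12\log\det(\mh)\big).
\]
If in addition $\det(\mh)\geq1$, then the relative error is at most 44 percent.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{t_main} with part 3 of Lemma~\ref{l_cayley}.
\end{proof}

The last assumption holds for every symmetric matrix whose log-determinant
function is non-negative, that is, whose principal minors are all at least one.
There is no conflict with Theorem~\ref{t_fmv}, because
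Algorithm~\ref{alg_main} is restricted to determinants and works with the
matrix elements.

\section{Column subset selection}\label{s_css}
We apply Algorithm~\ref{alg_main} to the Gram matrix of $\mx$
(Corollary~\ref{c_css}), and discuss the normalization (Remark~\ref{r_tol}).

Let $\sigma_1(\mx)\geq\cdots\geq\sigma_n(\mx)\geq0$ be the singular values of
$\mx\in\real^{m\times n}$, with zeros appended if $m<n$.
Definition~\ref{d_ref} gives
\[
\refv(\mx^T\mx)=\sum_{j=1}^n\left(\log\frac{1+\sigma_j(\mx)^2}{2}
-B\Big(\frac{\sigma_j(\mx)^2-1}{\sigma_j(\mx)^2+1}\Big)\right).
\]
A zero singular value contributes the finite amount $-\log2-25/24$.

\begin{corollary}\label{c_css}
Let $\mx\in\rat^{m\times n}$ have any rank, and let $0<\delta<1$. Let $\mx^*$
have maximal volume among all column submatrices of $\mx$, with any number of
columns. Let $\cs$ be the output of Algorithm~\ref{alg_main} applied to
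$\mx^T\mx$. With probability at least $1-\delta$, the following hold.
\begin{enumerate}
\item In general,
\[
0\leq\log\vol(\mx^*)-\log\vol(\mx_{\cs})\leq
0.44\,\big(\log\vol(\mx^*)-\tfrac12\refv(\mx^T\mx)\big).
\]
\item If $\rank(\mx)=n$, then
\[
0\leq\log\vol(\mx^*)-\log\vol(\mx_{\cs})\leq
0.44\,\big(\log\vol(\mx^*)-\tfrac12\log\vol(\mx)\big).
\]
\item If $\rank(\mx)=n$ and $\vol(\mx)\geq1$, then
\[
0\leq\log\vol(\mx^*)-\log\vol(\mx_{\cs})\leq0.44\,\log\vol(\mx^*).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For $\ma\equiv\mx^T\mx$ and all $\ct$ we have
$\log\vol(\ma[\ct])=2\log\vol(\mx_{\ct})$. Divide the bounds in
Theorem~\ref{t_main} and Corollary~\ref{c_main} by two.
\end{proof}

Part 2 has the same form as the double greedy bound in Theorem~\ref{t_dg}, with
$0.44$ in place of $1/2$.

\begin{remark}\label{r_tol}
Scaling acts as a rank tolerance. For rational $\tau>0$, Corollary~\ref{c_css}
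applied to $\mx/\tau$ concerns the objective $\vol(\mx_{\cs})/\tau^{|\cs|}$. A
column increases this objective exactly when its distance to the span of the
selected columns exceeds $\tau$.

The scaling $\tau=\sigma_n(\mx)$ from \cite{IS26} makes the log-volume
monotone, and then it is optimal to select all columns. Part 3 covers all
tolerances up to the geometric mean
$(\sigma_1(\mx)\cdots\sigma_n(\mx))^{1/n}$. Part~1 covers every tolerance.
\end{remark}

\section{Lower bounds on the error}\label{s_hard}
We show that a normalization such as $\det(\mh)\geq1$ cannot be omitted from
Corollary~\ref{c_main}, and that the relative error cannot be made arbitrarily
small, unless $\mathrm{P}=\mathrm{NP}$. Both statements follow from a
second-order expansion about the identity. The second one strengthens the
fraction $4/5$ in \cite{Ohsaka22}.

\begin{theorem}\label{t_hard}
Let $0<\alpha\leq 1$ be fixed. Given a symmetric positive definite
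$\ma\in\rat^{n\times n}$, it is NP-hard to find a set $\cs$ with
$\log\vol(\ma[\cs])\geq\alpha\max_{\ct}\log\vol(\ma[\ct])$ in each of the
following cases.
\begin{enumerate}
\item $\alpha>16/17$, and all principal minors of $\ma$ are at least one.
\item $\alpha$ is arbitrary, and there is no further assumption on $\ma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\mj$ be the adjacency matrix of a simple graph with $n\geq2$ vertices and
at least one edge. Denote by $e(\cs)$ the number of edges inside $\cs$, and by
$\cut(\cs)$ the number of edges that leave $\cs$. For
$\md=\diag(d_1,\ldots,d_n)$ with rational $0\leq d_i\leq n$, set
\[
\ma\equiv\mi+\xi\mj+\xi^2\md,\qquad\xi\equiv\frac{1}{9n^6}.
\]
The matrix $\me\equiv\ma[\cs]-\mi$ satisfies $\|\me\|\leq2\xi n\leq1/2$, so
$\ma$ is positive definite. Furthermore,
\[
\trace(\me)=\xi^2\sum_{i\in\cs}d_i,\qquad
\trace(\me^2)=2\xi^2e(\cs)+\xi^4\sum_{i\in\cs}d_i^2.
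\]
Apply $|\log(1+x)-x+x^2/2|\leq|x|^3$, valid for $|x|\leq1/2$, to the
eigenvalues of $\me$. With $f(\cs)\equiv\xi^{-2}\log\vol(\ma[\cs])$ this gives
\begin{equation}\label{e_weak}
\Big|f(\cs)-\sum_{i\in\cs}d_i+e(\cs)\Big|\leq9\xi n^3|\cs|=\frac{|\cs|}{n^3}.
\end{equation}

1. Let $d_i$ be half the degree of vertex $i$, plus $n^{-3}$. Then
(\ref{e_weak}) implies
\[
\cut(\cs)\leq2f(\cs)\leq\cut(\cs)+4/n^2.
\]
Hence all principal minors are at least one. A set that attains the fraction
$\alpha$ of the maximum of $f$ attains the fraction $\alpha-4/n^2$ of the
maximal cut. Approximating the maximal cut within a fixed factor above $16/17$
is NP-hard \cite{Hastad01}, also for unweighted graphs \cite{CST01}.

2. Let $d_i=1/2$. Then $2f(\cs)$ differs from $|\cs|-2e(\cs)$ by at most
$2/n^2$. If the largest independent set has $k$ vertices, then a set that
attains the fraction $\alpha$ of the maximum of $f$ satisfies
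$|\cs|-2e(\cs)\geq\alpha k-4/n^2$. Removing one end of every edge inside $\cs$
leaves an independent set of at least this size. Approximating the largest
independent set within any fixed factor is NP-hard \cite{Zuckerman07}.
\end{proof}

\section{Possible directions for future work}\label{s_future}
For symmetric positive definite matrices with determinant at least one, the
smallest relative error that can be attained in randomized polynomial time lies
between $1/17$ and $0.44$, unless $\mathrm{NP}\subset\mathrm{BPP}$. Its exact
value is open. Our analysis follows only the first two power sums of the
eigenvalues of $\my\mc$ and bounds all others by their worst case. Control of
the third power sum may lead to a smaller error.

It is also open whether the non-monotone log-volume is easier than general
submodular functions when the number of columns is prescribed. The bounds in
Theorem~\ref{t_quad} remain valid, but the inner loop of
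Algorithm~\ref{alg_main} does not preserve cardinality. A related question
concerns the Gaussian mutual information, which is a sum of two
log-determinants. The product of the two determinants is no longer affine in
each variable, so a different rounding is needed.

Finally, Algorithm~\ref{alg_main} is much more expensive than a pivoted QR
factorization. It would be useful to know whether an eigenvalue computation
with the matrix $(c_{ij}c_{ji})$ can replace the semidefinite program.

\appendix
\section{Proof of Lemma~\ref{l_poly}}\label{app_a}
The two values of $a=\gamma\theta$ are $153/320$ and $53/150$, and both are
less than $1/2$. Since $h(0)=0$, let $0<r\leq1$. Expand (\ref{e_h}) in powers
of $r$, and bound the tail of $L$ by
\[
\sum_{p\geq7}\frac{(\theta r)^p}{p}\leq\frac{\theta^7r^6}{7(1-\theta)}.
\]
This gives
\[
\frac{h(r)}{r^2}\geq b_0-b_1r+b_2r^2-b_3r^3+b_4r^4+b_6r^6,
\]
with the coefficients and bounds in the following table.
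\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
& Value & $(\gamma,\theta)=(0.85,\frac{9}{16})$
& $(\gamma,\theta)=(\frac23,0.53)$\\
\midrule
$b_0$ & $\frac12\left(1-2\theta+(2\gamma-1)\theta^2\right)$
& $\geq0.0482$ & $\geq0.0168$\\
$b_1$ & $\frac13\theta^3$ & $\leq0.0594$ & $\leq0.0497$\\
$b_2$ & $\frac14\big(1-\theta-\theta^4-\frac{\theta a}{1-a}\big)$
& $\geq-0.0445$ & $\geq0.0253$\\
$b_3$ & $\frac15\theta^5$ & $\leq0.0113$ & $\leq0.0084$\\
$b_4$ & $\frac16(1-\theta-\theta^6)-\frac{\theta^7}{7(1-\theta)}$
& $\geq0.0618$ & $\geq0.07$\\
$b_6$ & $\frac18(1-\theta)$ & $\geq0.0546$ & $\geq0$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{First pair}
It suffices to show that
\[
g(r)\equiv0.0482-0.0594\,r-0.0445\,r^2-0.0113\,r^3+0.0618\,r^4+0.0546\,r^6
\]
is positive on $[0,1]$. For $r\leq0.4$, the negative terms sum to less than
$0.032$ in magnitude, so $g(r)>0$. For $r\geq0.4$, the second derivative
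\[
g''(r)=-0.089-0.0678\,r+0.7416\,r^2+1.638\,r^4
\]
is increasing, and $g''(0.4)>0.04$. Hence $g$ is convex on $[0.4,1]$ and lies
above its tangent at $r=0.7$. From $g(0.7)>0.0022$ and $|g'(0.7)|<0.0016$
follows
\[
g(r)>0.0022-0.3\cdot0.0016>0,\qquad0.4\leq r\leq1.
\]

\paragraph{Second pair}
Use $r^3\leq r^2$, and $r^4\geq0.48\,r^2-0.0576$, which is
$(r^2-0.24)^2\geq0$. Then
\[
\frac{h(r)}{r^2}\geq0.0127-0.0497\,r+0.0505\,r^2.
\]
The right side is positive, because
$0.0497^2<0.0025<4\cdot0.0127\cdot0.0505$. \hfill$\square$

\section{Proof of Lemma~\ref{l_elem}}\label{app_b}
Clearly $|t_i|\leq1$ and $\E[t_i]=m_i$. Replacing $\vv_j$ by $-\vv_j$ preserves
(\ref{e_feas}) and changes the signs of $t_j$ and $z_{ij}$. Hence it suffices
to treat $\kappa=1$ in Definition~\ref{d_round}. If $\vu_i=0$ or $\vu_j=0$,
then $\E[t_it_j]=m_im_j=z_{ij}$ and there is nothing to prove. Otherwise
abbreviate
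\[
p\equiv m_im_j,\qquad q\equiv(1-|m_i|)(1-|m_j|),\qquad
\nu\equiv\|\vu_i\|\,\|\vu_j\|=\sqrt{(1-m_i^2)(1-m_j^2)},
\]
and let $\rho\equiv\vu_i^T\vu_j/\nu\in[-1,1]$. Then $0\leq q\leq\nu\leq1-|p|$.
The formula for the probability that a random hyperplane separates two vectors
\cite{GW95} gives
\[
z_{ij}=p+\nu\rho,\qquad \E[t_it_j]=p+\tfrac2\pi\,q\arcsin\rho.
\]
Thus the claim $1-\E[t_it_j]\geq\tfrac23(1-z_{ij})$ is equivalent to
\begin{equation}\label{e_claim}
1-p+2\nu\rho-\tfrac6\pi\,q\arcsin\rho\geq0.
\end{equation}

If $\rho\geq0$, then $\tfrac6\pi\arcsin\rho\leq3\rho$, and (\ref{e_claim})
follows from $1-p\geq\nu\geq q$.

If $\rho<0$, set $x\equiv-\rho$. Since $\tfrac6\pi\arcsin x\geq\tfrac32x$, it
suffices to show
\begin{equation}\label{e_claim2}
1-p+\tfrac32\,qx\geq2\nu x.
\end{equation}

\paragraph{Case $p>0$}
The last constraint in (\ref{e_feas}) gives $z_{ij}\geq|m_i|+|m_j|-1$, hence
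$\nu x=p-z_{ij}\leq q$. Therefore
\[
1-p+\tfrac32\,qx\geq\nu+\nu x^2\geq2\nu x.
\]

\paragraph{Case $p\leq0$}
Inequality (\ref{e_claim2}) is affine in $x$ and holds for $x=0$, so it
suffices to verify it for $x=1$. From
$(1+|m_i|)(1+|m_j|)=2(1-p)-q$ follows $\nu^2=q\,(2(1-p)-q)$. Therefore
\[
\left(1-p+\tfrac32q\right)^2-4\nu^2=\left(1-p-\tfrac52q\right)^2\geq0,
\]
which is (\ref{e_claim2}) for $x=1$. \hfill$\square$

\end{document}
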